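# The cost of overlap in approximating shift-invariant spaces with deep ReLU neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the size of a ReLU network that approximates a function in a dilated shift-invariant space depends on the number $K$ of overlapping shifts of the generator. The construction of Yang, Li and Wang multiplies the whole network by a factor of order $3^dK$. We show that the exponent of $K$ cannot be lowered in any dimension: there is a generator with $O(d+\log K)$ parameters whose periodization needs $dK/2$ parameters at constant accuracy, whatever the depth. The cost of overlap also cannot be made additive, even for $d=1$. For generators of polylogarithmic size, the optimal number of parameters at dilation $2^j$ is $K+\sqrt{K2^{jd}}$ up to logarithmic factors. Finally, $2K-1$ copies of the generator suffice in every dimension, and this is optimal up to an absolute constant when $d\ge K$.

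## 1 Introduction

Deep ReLU networks often need far fewer parameters than the functions they approximate have degrees of freedom. The reason is bit extraction (Bartlett et al., 1998), which lets $O(\sqrt n)$ parameters store $n$ bits. It doubles the classical approximation exponents for smooth functions (Yarotsky, 2018; Lu et al., 2021). These rates have since been sharpened and extended to the Sobolev and Besov scales (Shen et al., 2022; Siegel, 2023; Yang, 2025).

Yang, Li and Wang (2022), cited below as YLW, applied bit extraction to the functions
$$g(x)=\sum_{n\in\mathbb Z^d}c_n\varphi(2^jx-n).\tag{1.1}$$
Suppose that $K$ shifts of $\varphi$ are nonzero on a unit cube, and that a network with $W$ parameters approximates $\varphi$ within $\epsilon$. Their construction then approximates $g$ uniformly within $O(K\epsilon)$ using
$$O_d\big(K\,(W+2^{jd/2}\log(1/\epsilon))\big)\tag{1.2}$$
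parameters. Later work on piecewise polynomials and on refinable functions (Daubechies et al., 2023) leaves $K$ inside the constants. However, $K$ is the filter length in signal processing, and it equals $k^d$ for tensor B-splines of order $k$.

The $K$ terms of (1.1) are copies of one network, so one may hope that they can share their work. The usual lower bounds do not exclude this. VC-dimension arguments give only the square root of the number of bits in $g$. In one dimension, summing $K$ shifts multiplies the number of linear pieces by at most $K$, which accounts for only $\log K$ further neurons.

In this paper we determine which parts of (1.2) can be improved.

- Linear growth in $K$ is necessary in every dimension, even for a generator of logarithmic size with all coefficients equal to one.
- The size $W$ must be multiplied by a factor of order at least $\min\{K,d\}+\log K/\log\log K$.
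- The coefficients cost exactly the order $\sqrt{K2^{jd}\log K}$ at constant accuracy, compared with $K2^{jd/2}\log K$ in (1.2).
- The $2\cdot3^dK$ copies of the generator in YLW can be replaced by $2K-1$.

As far as we know, no lower bounds in terms of the overlap have been published.

Our proofs draw on several earlier ideas. Sontag (1997) and Siegel (2026) showed that $K$ irregularly placed points require $\Omega(K)$ parameters; see also Yang and Yang (2026). We show that periodization creates such points from a network of logarithmic size. This uses Kronecker's theorem, which Yarotsky (2021) used for upper bounds. Counting transcendence degree is classical in algebraic complexity (Bürgisser et al., 1997), and Krishnan and Mossel (2026) use rational independence to bound the depth of ReLU networks. We apply such a count separately to successive blocks of neurons, in the spirit of Borodin and Cook (1982). The bound for large $d$ counts linear regions, as in Montúfar et al. (2014) and Telgarsky (2016).

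Section 2 fixes the notation. Section 3 states the main results, and Section 4 combines them. Section 5 discusses what remains open. The proofs are in Sections 6–8.

## 2 Preliminaries

### 2.1 Notations

The letters $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. Logarithms are to base 2, and distances are taken in the maximum norm. We write $\sigma(t)=\max\{t,0\}$ and $\Delta(t)=\sigma(1-|t|)$. For integers $u,v$, the number $\Delta(u-v)$ is the indicator of $u=v$.

The zigzag $Z_N$ equals $\operatorname{dist}(Nt,2\mathbb Z)$ for $t\in[0,1]$ and is extended continuously by constants. It satisfies $Z_N\circ Z_M=Z_{NM}$.

### 2.2 Neural networks

A network has hidden neurons $\nu=1,\dots,U$ with preactivations
$$z_\nu(x)=a_\nu\cdot x+b_\nu+\sum_{\mu<\nu}w_{\nu\mu}\,\sigma(z_\mu(x)).\tag{2.1}$$
Its output is an affine function of $x$ and the $\sigma(z_\nu)$. Its *parameters* are its nonzero weights and biases, whose magnitudes are unrestricted. Neurons with no incoming parameter are deleted, so $U$ is at most the number of parameters.

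All networks that we construct are layered, as in YLW. We therefore pay $O(1)$ parameters for each value carried through each layer. Our lower bounds on parameters and neurons hold for all networks of the form (2.1).

For a *pattern* $s\in\{0,1\}^U$, let $z_\nu^s$ be the affine function obtained by recursively replacing $\sigma(z_\mu)$ with $s_\mu z^s_\mu$. Its coefficients are integer polynomials in the parameters. The pattern of an input $x$ is $(1_{z_\nu(x)>0})_\nu$. The inputs with a given pattern form a convex set, on which the network is affine.

We use two standard constructions (YLW, Section 6). First, the leading $T$ bits of a bounded number can be extracted one after another with constant width and $O(T)$ layers, provided that the number avoids arbitrarily short intervals next to the jumps. Second,
$$at=\sigma(t+4a-2)-2a\qquad(a\in\{0,1\},\ |t|\le2).\tag{2.2}$$

### 2.3 Shift-invariant spaces

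A *generator* is a continuous, compactly supported function $\varphi:\mathbb R^d\to[-1,1]$. Its *overlap* $C_\varphi$ is the cardinality of
$$\mathbb Z^d_\varphi=\{k\in\mathbb Z^d:\varphi(x-k)\ne0\text{ for some }x\in[0,1)^d\}.$$
Let $\mathcal S_j(\varphi,1)$ be the set of finite sums (1.1) with $|c_n|\le1$. The *periodization* of $\varphi$ is $G_\varphi=\sum_n\varphi(\cdot-n)$.

We write $\mathcal W(f)$ for the least number of parameters of a network $h$ with $\|f-h\|_{L^\infty([0,1]^d)}\le1/4$. On $[0,1]^d$, the function $G_\varphi(2^j\cdot)$ agrees with some $g\in\mathcal S_j(\varphi,1)$. Rescaling the input gives $\mathcal W(g)\ge\mathcal W(G_\varphi)$, so lower bounds for $G_\varphi$ hold at every dilation.

## 3 The cost of overlap

### 3.1 Lower bounds

A small network can have many bumps, but their positions satisfy many algebraic relations. Reduction modulo $\mathbb Z^d$ can destroy all of these relations.

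**Theorem 3.1 (Linear growth).** *For all $d\ge1$ and $K\ge2$, there is a generator $\varphi$ with $C_\varphi\le K$, computed by a network with at most $C(d+\log K)$ parameters, such that*
$$\mathcal W(G_\varphi)\ge dK/2.$$

When $d\ge\log K$, adding up $K$ separate copies of this generator is therefore optimal up to an absolute constant. The next theorem concerns generators that may be arbitrarily large compared with $K$.

**Theorem 3.2 (Overlap is not additive).** *Let $d,m\ge1$ and $b\ge2$ be integers, and put $K=(2m)^{3m}$ and $q=4m^2b$. There is a generator $\varphi$ with $C_\varphi\le K$, supported in $[0,K]\times[0,1]^{d-1}$ and computed by a network with at most $C(d+q)$ parameters, such that*
$$\mathcal W(G_\varphi)\ge mq/10.$$

For $d=1$, these periodizations depend on $q+1$ real numbers and have $2^{O(m\log q)}$ linear pieces on $[0,1]$. Counting parameters or linear regions would thus give only $O(q+m\log q)$.

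In high dimension, the full factor $K$ is needed for generators of every size.

**Theorem 3.3 (Width).** *Let $K\le d$, $N\ge2$ and $L\ge1$. There is a generator $\varphi$ with $C_\varphi\le K$, computed with width at most $\max\{N+1,Cd\}$, depth at most $L+C$ and at most $C(d+N^2L)$ parameters, with the following property. Every network within $1/4$ of $G_\varphi$ on $[0,1]^d$ has at least $K(L\log N-1)$ neurons. If it is layered, with width $N'\ge K$ and depth $L'$, then*
$$N'\ge\frac Ke\Big(\frac{N^L}2\Big)^{1/L'}.$$

The last lower bound concerns the coefficients.

**Theorem 3.4 (Coefficients).** *For all $d,j\ge1$ and $K\ge2$, there is a generator $\varphi$ with $C_\varphi\le K$, computed by a network with at most $C(d+\log K)$ parameters, and a function $g\in\mathcal S_j(\varphi,1)$ with*
$$\mathcal W(g)\ge c\sqrt{K2^{jd}\log K}.$$

### 3.2 Upper bounds

In the next two theorems, $\varphi$ is a generator with $C_\varphi=K$, and $0<\epsilon<1$. We assume that a layered network $\phi_0$ with width $N$, depth $L$ and $W$ parameters satisfies $\|\varphi-\phi_0\|_\infty\le\epsilon$.

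The first improvement reads the $K$ coefficients of a cell as one label, as in memorization with many classes (Vardi et al., 2022; Siegel, 2023).

**Theorem 3.5.** *Put $\ell=\lceil\log(1/\epsilon)\rceil+1$. Every $g\in\mathcal S_j(\varphi,1)$ is approximated within $3K\epsilon$ on $[0,1]^d$ by a network with at most $C_d\big(K(W+\ell)+\sqrt{K2^{jd}\ell}\big)$ parameters.*

The second improvement removes the dimension from the cost of the generator.

**Theorem 3.6.** *Every $g\in\mathcal S_j(\varphi,1)$ is approximated within $3K\epsilon$ on $[0,1]^d$ by a network with width at most $\max\{(2K-1)(N+1),A\}$, depth at most $L+A$ and at most $CKW+A$ parameters. Here $A$ depends only on $d,j,K$ and $\epsilon$.*

For large $N$, Theorem 3.3 of YLW has width about $2\cdot3^dKN$, and Theorem 3.6 has width less than $2KN$. When $d\ge K$ and $L\to\infty$, our Theorem 3.3 shows that width $(1-o(1))KN/e$ is necessary at depth $L+o(L)$.

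## 4 Optimal size of the network

Let $\Gamma_d(K,W,j)$ be the supremum of $\mathcal W(g)$ over $g\in\mathcal S_j(\varphi,1)$, where $\varphi$ ranges over the generators with $C_\varphi\le K$ that are computed by layered networks with at most $W$ parameters.

**Theorem 4.1.** *There is an absolute constant $C_0$ such that, for $d,j\ge1$, $K\ge16$ and $W\ge C_0(d+\log K)$,*
$$\Gamma_d(K,W,j)\ge c\left(dK+\Big(\min\{K,d\}+\frac{\log K}{\log\log K}\Big)W+\sqrt{K2^{jd}\log K}\right)$$
*and*
$$\Gamma_d(K,W,j)\le C_d\left(KW+\sqrt{K2^{jd}\log K}\right).$$

*Proof.* The upper bound follows from Theorem 3.5 with $\epsilon=1/(12K)$.

For the lower bound it suffices to treat each term separately. Theorems 3.1 and 3.4 give the first and last terms. Theorem 3.3, with overlap $\min\{K,d\}$, $N=2$ and $L\asymp W$, gives the term $\min\{K,d\}W$.

Let $m$ be the largest integer with $(2m)^{3m}\le K$, so that $m\asymp\log K/\log\log K$. If $W\ge C_1m^2$ for a large absolute constant $C_1$, we can choose $b\ge2$ with $q\asymp W$ in Theorem 3.2. This gives $\Gamma_d\ge cmW$. Otherwise $mW\le C_1m^3\le C_1K$, and the first term suffices. ∎

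This determines $\Gamma_d$ in three regimes.

1. For fixed $d$ and $W\le(\log K)^{O(1)}$, it equals $K+\sqrt{K2^{jd}}$ up to powers of $\log K$.
2. For fixed $d$ and $2^{jd}\ge KW^2$, it is of exact order $\sqrt{K2^{jd}\log K}$.
3. For $d\ge K$ and all sufficiently large $W$, it is of exact order $KW$, with absolute constants. Here the upper bound is Theorem 3.6.

## 5 Discussion

The factor $C_\varphi$ in YLW can be replaced by its square root in front of $2^{jd/2}$, but it cannot be removed from the bound. Theorem 3.1 rules out every estimate of the form $A(d,j)K^{1-\gamma}W^{O(1)}$ with $\gamma>0$. Theorem 3.2 rules out every estimate of the form $C_dW+A(d,j,K)$. The proofs use only points in the interiors of cells, so they also apply to the version of the YLW theorem that discards a thin region next to the cell boundaries.

One gap remains. For fixed $d$ and $W\to\infty$, we locate the ratio $\Gamma_d/W$ only between the orders $\log K/\log\log K$ and $K$.

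Theorems 3.1 and 3.2 rely on the uniform norm and on very steep generators, and Theorems 3.1 and 3.4 use scattered supports. All of this is allowed in YLW. We do not know whether linear growth in $K$ is necessary for small univariate generators supported in $[0,K]$.

## 6 Proof of Theorems 3.1 and 3.2

### 6.1 Vertices

A point of $\mathbb R^d$ is a *vertex* of a network if, for some pattern $s$, it is the unique solution of $d$ of the equations $z_\nu^s(x)=0$. Algebraic independence is over $\mathbb Q$ unless stated otherwise.

**Lemma 6.1.** *Suppose that the $dp$ coordinates of $\theta_1,\dots,\theta_p\in\mathbb R^d$ are algebraically independent. There is $\eta>0$ such that, for every network with fewer than $dp$ parameters, some $\theta_i$ is at distance more than $\eta$ from all vertices.*

*Proof.* Otherwise there is a sequence of such networks with vertices converging to $\theta_1,\dots,\theta_p$. There are finitely many choices for the positions of the parameters and for the patterns and equations that define these vertices. Pass to a subsequence on which all these choices are fixed.

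By Cramer's rule, the $dp$ coordinates of the vertices are now fixed rational functions, over $\mathbb Q$, of fewer than $dp$ variables. They therefore satisfy a nonzero polynomial relation with rational coefficients. The relation persists in the limit, which contradicts independence. ∎

**Lemma 6.2.** *Let $h$ be a network.*

*(a) If $d=1$, all $\sigma(z_\nu)$ are affine on any interval that contains no vertex.*

*(b) If the maximum of $h$ on a closed cube exceeds its maximum on the boundary, the cube contains a vertex.*

*Proof.* (a) Suppose that $\sigma(z_\mu)=s_\mu z_\mu^s$ on the interval for all $\mu<\nu$. Then $z_\nu=z_\nu^s$ there, and this function is constant or has no zero in the interval. So $\sigma(z_\nu)=s_\nu z^s_\nu$ for some $s_\nu\in\{0,1\}$, and the claim follows by induction.

(b) Let $x^*$ be an extreme point of the convex hull of the maximizers. It is itself a maximizer, so it lies in the open cube. Let $s$ be its pattern. The network is affine on the polyhedron
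$$\{x:(2s_\nu-1)z_\nu^s(x)\ge0\text{ for all }\nu\}.$$
Suppose that the gradients of the functions $z_\nu^s$ that vanish at $x^*$ do not span $\mathbb R^d$. Then the polyhedron contains a short segment centered at $x^*$. On it, $h$ is affine and maximal at the center, hence constant. This contradicts the extremality of $x^*$. So $x^*$ is a vertex. ∎

### 6.2 Proof of Theorem 3.1

It suffices to prove $\mathcal W(G_\varphi)\ge dK$ for $K=2^T$.

*A small network with independent zeros.* We construct sets $P_t\subset(0,\infty)$ of $2^t$ numbers that are linearly independent over $\mathbb Q$. We also construct functions $D_t$ that vanish on $P_t$ and satisfy $D_t\ge\operatorname{dist}(\cdot,P_t)$.

Start with $P_0=\{1\}$ and $D_0(u)=|u-1|$. Given $P_{t-1}$, choose $a>\max P_{t-1}$ and $\lambda>1$ algebraically independent over $\mathbb Q(P_{t-1})$. Put
$$f(u)=\sigma(u-a)+\lambda\sigma(a-u),\qquad D_t=D_{t-1}\circ f,$$
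$$P_t=f^{-1}(P_{t-1})=\{a+p,\ a-p/\lambda:p\in P_{t-1}\}.$$
Each branch of $f$ maps onto $[0,\infty)$ with slope at least one in absolute value. Hence $\operatorname{dist}(f(u),P_{t-1})\ge\operatorname{dist}(u,P_t)$, which gives the inequality for $D_t$.

Now suppose that $\sum r_p(a+p)+\sum r'_p(a-p/\lambda)=0$ with rational coefficients. The numbers $1,a,1/\lambda$ are linearly independent over $\mathbb Q(P_{t-1})$, so $\sum r_pp=\sum r_p'p=0$. Thus all the coefficients vanish.

Write $P=P_T$ and $D=D_T$. The network $D$ has $O(T)$ parameters.

*Reduction modulo one.* Choose $\alpha_1=1$ and $\alpha_2,\dots,\alpha_d\in(0,1)$ so that $\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q(P)$. The $dK$ numbers $p\alpha_l$ are then linearly independent over $\mathbb Q$. Fix points $\theta_p\in(0,1)^d$, $p\in P$, with algebraically independent coordinates.

Kronecker's theorem says that a ray whose direction has rationally independent coordinates is dense in the torus. So for each $\delta>0$ there is $\tau>0$ such that every point $\tau p\alpha$ is at distance less than $\delta$ from $\theta_p+\mathbb Z^d$. Define
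$$\varphi(y)=\sigma\Big(1-\delta^{-1}\Big[\tau D(y_1/\tau)+\sum_{l=2}^d|y_l-\alpha_ly_1|\Big]\Big).$$
The sum over $l$ is computed once and carried as a single value, so $\varphi$ has $O(d+T)$ parameters. It equals one at each point $\tau p\alpha$, and it vanishes at distance $\delta$ or more from these points.

For small $\delta$, the closed cubes of radius $2\delta$ about the $\theta_p$ are disjoint and lie in $(0,1)^d$. Then $C_\varphi\le K$. Moreover, $G_\varphi$ reaches one inside each cube and vanishes on its boundary. By Lemma 6.2(b), a network within $1/4$ of $G_\varphi$ has a vertex in every cube. If $2\delta\le\eta$, Lemma 6.1 shows that it has at least $dK$ parameters. ∎

### 6.3 Nested intervals

The next lemma shows that a network must pay again for the same real numbers at every scale on which they occur.

For $\delta>0$, let $A_\theta(y)=\theta+\delta y$. For a word $I=(\theta_1,\dots,\theta_t)$, put
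$$A_I=A_{\theta_1}\circ\dots\circ A_{\theta_t},\qquad E_I=A_I([0,1]).$$

**Lemma 6.3.** *Let $\Theta\subset(0,1)$ be a finite, algebraically independent set, and let $p\ge3$ be an integer. Let $\mathcal T$ be a set of words over $\Theta$ that contains the empty word. Assume that each of its words of length less than $m$ has at least $p$ one-letter extensions in $\mathcal T$. If $\delta$ is small enough, every univariate network with $S<mp/5$ parameters is affine on $E_I$ for some $I\in\mathcal T$ of length $m$.*

*Proof.* Take $\delta$ smaller than $1-\max\Theta$ and smaller than the constant $\eta$ of Lemma 6.1 for every $p$-element subset of $\Theta$.

Define the *load* of a run of consecutive neurons as twice its length plus the number of nonzero weights $w_{\nu\mu}$ with both indices in the run. Divide the neurons greedily, from first to last, into maximal blocks of load less than $p$.

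There are at most $m$ blocks. Otherwise, extend each of the first $m$ blocks by the next neuron. Each extended block has load at least $p$. A neuron belongs to at most two extended blocks. Two extended blocks share at most one neuron, so no weight is counted twice. This gives $mp\le4U+S\le5S$, a contradiction.

We claim that for each $t\le m$ there is a word $I\in\mathcal T$ of length $t$ such that the outputs of all neurons in the first $t$ blocks are affine on $E_I$. Missing blocks are regarded as empty. The claim is trivial for $t=0$.

Given such a word for $t<m$, substitute $x=A_I(y)$ with $y\in[0,1]$. The contribution of the input and of all earlier blocks is affine in $y$. So the neurons of block $t+1$ satisfy
$$z_\nu=a'_\nu y+b'_\nu+\sum_{\mu<\nu\text{ in the block}}w_{\nu\mu}\,\sigma(z_\mu).$$
This is a network in $y$ whose number of parameters is at most the load, and hence less than $p$. By Lemma 6.1, some letter $\theta$ that extends $I$ in $\mathcal T$ is at distance more than $\delta$ from all its vertices. By Lemma 6.2(a), the outputs of the block are affine for $y\in[\theta,\theta+\delta]$, that is, on $E_{I\theta}\subset E_I$. This proves the claim.

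For $t=m$, the whole network is affine on $E_I$. ∎

### 6.4 Proof of Theorem 3.2

The generator will store $q$ numbers once, and each of its cells will use only a few of them at each of $m$ scales. The sum over the cells uses at least half of them at every scale. Assume first that $d=1$.

*The generator.* Put $B=2m$. Choose $q$ algebraically independent numbers
$$\theta_{u,v,w}\in(1/4,3/4),\qquad 0\le u,v<B,\quad1\le w\le b.$$
Let $\delta<1/8$ be at most half of their minimal separation. For a nonempty set $X$ of these numbers, define
$$f_X(y)=\min\{1,\operatorname{dist}(y,X)/\delta\}=1-\sum_{\theta\in X}\Delta\big((y-\theta)/\delta\big).$$
Then $f_X=1$ outside $(1/8,7/8)$. For each of the $q$ numbers $\theta$ and each $y\in[0,1]$,
$$f_X(A_\theta(y))=\begin{cases}y,&\theta\in X,\\1,&\theta\notin X.\end{cases}\tag{6.1}$$

An integer $0\le k<K=B^{3m}$ has $3m$ digits in base $B$. Call them $u_1,\dots,u_m,v_0,\dots,v_{B-1}$, and let
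$$X_t(k)=\{\theta_{u_t,v_{u_t},w}:1\le w\le b\}.$$
With $\Lambda(y)=\Delta(2y-1)$, define
$$\varphi(k+x)=\Lambda\circ f_{X_m(k)}\circ\dots\circ f_{X_1(k)}(x),\qquad x\in[0,1],$$
and let $\varphi=0$ outside $[0,K]$. Since $f_X(1)=1$ and $\Lambda(1)=0$, we have $\varphi(k+x)=0$ for $x\notin(1/8,7/8)$. Thus $\varphi$ is a generator with $C_\varphi\le K$.

*Its size.* Applying a trapezoid to $Z_B^{\circ3m}(y/K)$ gives a function $\chi:\mathbb R\to[0,1]$ that equals one on $\bigcup_k[k+1/8,k+7/8]$ and vanishes outside $\bigcup_k[k+1/16,k+15/16]$. With a single neuron between successive zigzags, this costs $O(mB)$ parameters. On the support of $\chi$, we compute $\varphi$ in four steps.

1. Extract the digits of $k$ and the remainder $x$. Each digit is a sum of $B-1$ steep ramps applied to the current remainder. Including the cost of carrying the digits, this takes $O(m^2)$ parameters.
2. For all $u,w$, compute $\xi_{u,w}=\sum_v\theta_{u,v,w}\,\Delta(v_u-v)=\theta_{u,v_u,w}$. This takes $O(B^2b)$ parameters.
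3. For all $t,w$, compute $\sum_u\sigma\big(\xi_{u,w}+\Delta(u_t-u)-1\big)=\xi_{u_t,w}$. These are the elements of the sets $X_t(k)$. This takes $O(mBb)$ parameters.
4. Apply the $m$ maps $f_{X_t(k)}$ and then $\Lambda$. Each map takes $O(b)$ parameters and $O(1)$ layers. Carrying the $mb$ selected numbers through these layers takes $O(m^2b)$ parameters.

The result is nonnegative for every input, so its minimum with $\chi$ equals $\varphi$ on all of $\mathbb R$. The total cost is $O(q)$.

*Its periodization.* Let $\mathcal T$ consist of the words of length at most $m$ whose letters have distinct first indices $u$. Each word of length less than $m$ has at least $mBb=q/2$ extensions.

Let $I=(\theta_1,\dots,\theta_m)\in\mathcal T$ and $y\in[0,1]$. By (6.1), $\varphi(k+A_I(y))$ equals $\Lambda(y)$ if $\theta_t\in X_t(k)$ for all $t$, and it equals zero otherwise. Because the first indices are distinct, at least one $k$ meets this condition. Hence $G_\varphi$ vanishes at the endpoints of $E_I$ and is at least one at its midpoint.

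A network within $1/4$ of $G_\varphi$ is therefore affine on none of these intervals. For small $\delta$, Lemma 6.3 with $p=q/2$ shows that it has at least $mq/10$ parameters.

For $d>1$, use the generator $\min\{\varphi(y_1),\sigma(1-4\sum_{l\ge2}|y_l-1/2|)\}$. Restrict the approximating network to the line $y_2=\dots=y_d=1/2$. This does not increase its number of parameters. ∎

## 7 Proof of Theorems 3.3 and 3.4

### 7.1 Proof of Theorem 3.3

For $0\le k<K$, let $I_k=[k+1/4,k+3/4]$. With $e_1$ the first unit vector, define
$$\chi(y)=\sigma\Big(1-8\operatorname{dist}\big(y_1,\textstyle\bigcup_kI_k\big)-8\sum_{l\ge2}\operatorname{dist}(y_l,I_0)\Big),$$
$$t(y)=\min\Big\{1,\ \sum_{k=0}^{K-1}\sigma\big(2(y-ke_1)_{k+1}-\tfrac12-4K\operatorname{dist}(y_1,I_k)\big)\Big\}.$$
Both functions have $O(d)$ parameters and bounded depth. For $x\in I_0^d$, we have $t(ke_1+x)=2x_{k+1}-1/2$.

Put $R=N^L$ and $\varphi=\min\{\chi,Z_N^{\circ L}\circ t\}$. Since $N$ neurons compute $Z_N$ on $[0,1]$, this generator has the stated size. Also $C_\varphi\le K$, and
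$$G_\varphi(x)=\sum_{k=1}^KZ_R(2x_k-1/2),\qquad x\in I_0^d.$$

Fix the last $d-K$ coordinates at $1/2$. On this slice of $I_0^d$, the function $G_\varphi$ has at least $(R/2)^K$ zeros. It reaches at least one on the segment between any two of them. An approximating network cannot be affine on such a segment, so the zeros have distinct patterns. This gives $2^U\ge(R/2)^K$.

In a layered network, each layer divides each pattern region of the slice into at most $\sum_{i\le K}\binom{N'}i\le(eN'/K)^K$ parts. Hence $(eN'/K)^{KL'}\ge(R/2)^K$. ∎

### 7.2 Proof of Theorem 3.4

We may assume that $K=2^T$. Put $J=2^{jd}$. Let $H_{kl}=(-1)^{\sum_tk_tl_t}$, $0\le k,l<K$, be the Hadamard matrix, where $k_t$ and $l_t$ are the bits of $k$ and $l$.

*The generator.* Let $Y=\{k2^j+(l+1/2)/K:0\le k,l<K\}$. This set is a translate of $\{\sum_{t=1}^{2T}\pm s_t\}$, where each $s_t$ exceeds the sum of the later ones. Hence $\operatorname{dist}(\cdot,Y)$ is computed by a translation, the $2T$ folds $u\mapsto|u|-s_t$, and a final absolute value. Put
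$$\chi(y)=\sigma\Big(1-8K\operatorname{dist}(y_1,Y)-4\sum_{i\ge2}|y_i-1/2|\Big).$$
On the support of $\chi$, bit extraction recovers the indices $k,l$ of the nearest point of $Y$. Reading their bits simultaneously and keeping a running parity then gives $\psi(y)=H_{kl}$, with constant width and $O(T)$ layers. The generator
$$\varphi=\max\{-\chi,\min\{\chi,\psi\}\}$$
has $O(d+T)$ parameters and $C_\varphi=K$.

*Many separated functions.* Consider the $KJ$ sample points
$$x_{m,l}=2^{-j}\big(m+((l+1/2)/K,1/2,\dots,1/2)\big),\qquad m\in\{0,\dots,2^j-1\}^d,\quad 0\le l<K.$$
We have $g(x_{m,l})=\sum_kH_{kl}\,c_{m-k2^je_1}$, and different pairs $(m,k)$ use different coefficients.

The set $H[-1,1]^K$ has volume $2^KK^{K/2}$. The cubes of radius one about a maximal $1$-separated subset cover it, so that subset has at least $K^{K/2}$ points. We obtain at least $K^{KJ/2}$ functions in $\mathcal S_j(\varphi,1)$, any two of which differ by at least one at a sample point.

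*Counting networks.* Suppose that each of these functions is approximated within $1/4$ by a network $h$ with at most $S$ parameters. These networks are distinguished by the signs of $h(x_{m,l})-t$, where $t\in\frac14\mathbb Z$ and $|t|\le K+1$.

There are $2^{O(S\log(S+d))}$ choices for the positions of the parameters. Fix one. The signs above are determined by the signs of the preactivations and thresholded outputs under all patterns. These are at most $KJ2^S(S+8K+9)$ polynomials of degree at most $S+1$ in the parameters.

By Warren's theorem, in the form given by Goldberg and Jerrum (1995), $r$ polynomials of degree at most $D$ in $S$ variables have at most $(8eDr)^S$ sign vectors. Since $d\le\log J$, we obtain
$$\tfrac12KJ\log K\le CS\big(S+\log(KJ)\big).$$
As $\log(KJ)\le C\sqrt{KJ}$, it follows that $S\ge c\sqrt{KJ\log K}$. ∎

## 8 Proof of Theorems 3.5 and 3.6

### 8.1 Proof of Theorem 3.5

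Write $2^jx=m+r$ with $m\in\mathbb Z^d$ and $r\in[0,1)^d$. By Lemma 3.1 of YLW,
$$g(x)=\sum_{k\in\mathbb Z^d_\varphi}c_{m+k}\,\varphi(r-k).$$
Round each coefficient, with error at most $\epsilon$, to $\tilde c=-1+\sum_{i=1}^\ell2^{1-i}\beta_i$ with $\beta_i\in\{0,1\}$. The *record* of the cell $m$ is the string of the $B=K\ell$ bits of its $K$ coefficients.

Put $J=2^{jd}$, and let $q$ be the largest power of two not exceeding $\max\{1,\sqrt{J/B}\}$. Number the cells by concatenating the bits of $m$, and write this number as $i_1q+i_2$ with $0\le i_2<q$. Let $Q$ be the set of $x\in[0,1)^d$ with no coordinate in an interval $(i2^{-j}-\delta,i2^{-j})$, $1\le i<2^j$. On $Q$, the network works as follows.

1. It extracts $i_1$, $i_2$ and $r$, using $O_d(j)$ parameters.
2. A piecewise linear function with $O(J/q)$ parameters maps $i_1$ to the number whose binary expansion lists the corresponding $q$ records.
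3. It reads these $qB$ bits in turn. The bits of record $t$ are multiplied by $\Delta(i_2-t)$ and added, with their place values within the record, to an accumulator. This yields the record of $m$ with $O_d(qB)$ parameters.
4. For each $k$ in turn, it evaluates $\phi_0(r-k)$, reads $\ell$ bits, and adds $\tilde c_{m+k}\phi_0(r-k)$ to the output using (2.2). Only $O(d)$ values are carried, so this takes $O_d(K(W+\ell))$ parameters.

Since $j+J/q+qB=O(\sqrt{JB}+B)$, the resulting network $h_0$ has the stated size, independently of $\delta$. Its error on $Q$ is at most $2K\epsilon$.

Let $h_l(x)$ be the median of $h_{l-1}(x)$ and $h_{l-1}(x\pm\delta e_l)$. For $\delta\le2^{-j}/3$, Theorem 2.1 of Lu et al. (2021) and its proof give $|g-h_d|\le2K\epsilon+d\,\omega_g(\delta)$ on $[0,1]^d$, where $\omega_g$ is the modulus of continuity. This step multiplies the size by at most $C_d$. Taking $\delta$ small finishes the proof. ∎

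### 8.2 Proof of Theorem 3.6

We assign the active shifts to $2K-1$ copies of $\phi_0$, in a way that depends continuously on $y=2^jx$. This is a continuous analogue of the renaming problem of Attiya et al. (1990).

*Detecting the active shifts.* Let $F$ be the union of the cells $[0,1]^d-k$, $k\in\mathbb Z^d_\varphi$, and let $\Omega$ be its interior. The open set $\{\varphi\ne0\}$ lies in $\Omega$. A point with no integer coordinate belongs to at most $K$ integer translates of $\Omega$. Since $\Omega$ is open, the same holds for every point.

Let $F'$ be the union of the other closed unit cells that touch $F$. There are at most $3^dK$ of them. The function
$$\rho(y)=\operatorname{dist}(y,\Omega^c)=\sigma\big(\operatorname{dist}(y,F')-\operatorname{dist}(y,F)\big)$$
is therefore a network whose size is bounded in terms of $d$ and $K$. Choose $\delta>0$ so that $|\varphi|\le\epsilon$ wherever $\rho\le2\delta$.

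At most $K2^{jd}$ translates $\Omega+n$ meet $[0,2^j]^d$. Order these $n$ arbitrarily, and put
$$a_n=\min\{1,\rho(y-n)/\delta\},\qquad u_n=\min\{1,\sigma(\rho(y-n)/\delta-1)\}.$$
At most $K$ of the $a_n$ are nonzero, and $u_n>0$ implies $a_n=1$. Also $u_n<1$ implies $|\varphi(y-n)|\le\epsilon$. Hence
$$\Big|g(x)-\sum_nc_nu_n\phi_0(y-n)\Big|\le2K\epsilon.\tag{8.1}$$

*Assigning the copies.* Put $p_n=2\sum_{n'<n}a_{n'}$. The intervals $[p_n,p_n+u_n]$ with $u_n>0$ lie in $[0,2K-1]$, and any two of them are at distance at least one. For $0\le i\le2K-2$, let
$$w_{i,n}=\sigma\big(\min\{p_n+u_n,i+1\}-\max\{p_n,i\}\big).$$
This is the length of $[p_n,p_n+u_n]\cap[i,i+1]$. So $\sum_iw_{i,n}=u_n$, and for each $i$ at most one $w_{i,n}$ is positive. With $\eta=\epsilon/10$, define
$$\gamma_i=\sum_nc_nw_{i,n},\qquad y^{(i)}=y-\sum_nn\min\{1,w_{i,n}/\eta\}.$$
If $w_{i,n}\ge\eta$, then $y^{(i)}=y-n$. Since $|\phi_0|\le2$, in all cases
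$$\Big|\gamma_i\,\phi_0(y^{(i)})-\sum_nc_nw_{i,n}\,\phi_0(y-n)\Big|\le4\eta.$$

The network computes all $\gamma_i$ and $y^{(i)}$. It then runs $2K-1$ copies of $\phi_0$ in parallel, carrying each $\gamma_i+1\ge0$ in one neuron. Finally it approximates each product $\gamma_i\phi_0(y^{(i)})$ within $\eta$ and adds the results.

The first and last stages have size bounded in terms of $d,j,K$ and $\epsilon$. The middle stage has width at most $(2K-1)(N+1)$ and $O(KW)$ parameters. By (8.1), the total error is at most $2K\epsilon+5\eta(2K-1)\le3K\epsilon$. ∎
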